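# A continuity correction for the phylogenetic Kantorovich-Rubinstein test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two microbial communities are often compared by placing their reads on a phylogenetic tree and applying a permutation test to the Kantorovich-Rubinstein (weighted UniFrac) distance or one of its $L^p$ relatives. Evans and Matsen proposed replacing the permutation distribution by that of a functional of a Gaussian process indexed by the tree. We ask what must be done to the resulting p-value to make it valid for every tree, every sample size and every significance level. For point placements and two samples of size $n$, we show that it suffices to add $20/n$ times the tree length to the Gaussian version of the UniFrac distance and to multiply the p-value by $e$. A correction of this order is necessary. The same kind of bound holds for every convex Lipschitz statistic, and for unequal samples after a rescaling whose threshold value we identify. Behind these results is a Komlós-Major-Tusnády approximation with no logarithm: a random walk bridge of any length stays within a fixed distance of the conditional expectation of a suitably coupled Brownian bridge.

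## 1. Introduction

Sequencing surveys of microbial communities produce many pairs of samples to be compared, each containing thousands of reads. The significance of a difference is usually assessed by shuffling the reads between the samples. Gaussian approximations to shuffling are faster, but their justification is a limit theorem in which the tree and the significance level stay fixed. In applications the tree may have as many leaves as there are reads, and multiple comparisons call for very small p-values. We look for a guarantee that covers these situations.

Subsection 1.1 recalls the test and its approximation, and Subsection 1.2 shows how the approximation can fail. Subsection 1.3 introduces the ordering that we use to repair it. The results are stated in Subsection 1.4.

### 1.1. The permutation test and its Gaussian approximation

We use the notation of Evans and Matsen (2012). Let $T$ be a finite rooted tree with branch lengths, let $\lambda$ be its length measure, and let $\tau(u)$ be the subtree below a point $u\in T$. Two samples of sizes $m$ and $n$ are pooled, and the $N=m+n$ reads are placed at points $w_1,\dots,w_N$ of $T$, not necessarily distinct. Put $G_i(u)=1\{w_i\in\tau(u)\}$.

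Under the null hypothesis, the first sample is a uniformly distributed subset $I$ of $\{1,\dots,N\}$ with $m$ elements. Set
$$X(u)=\frac1m\sum_{i\in I}G_i(u)-\frac1n\sum_{i\notin I}G_i(u).$$
For $p\ge1$, the distance $Z_p$ between the samples is the norm $\|X\|_p$ in $L^p(\lambda)$. Evans and Matsen showed that $Z_1$ is both the Kantorovich-Rubinstein distance and the weighted UniFrac distance of Lozupone et al. (2007). The permutation p-value of an observed distance $t$ is $\mathbb P\{\|X\|_p\ge t\}$. They approximate it by $\mathbb P\{\|\xi\|_p\ge t\}$, where
$$\xi(u)=\frac1{\sqrt{mn}}\sum_{i=1}^N G_i(u)(\eta_i-\bar\eta)$$
and $\eta_1,\dots,\eta_N$ are independent standard Gaussian variables with average $\bar\eta$. Throughout, $g$ denotes one more standard Gaussian variable, with density $\varphi$.

### 1.2. How the approximation can mislead

Take $m=n$, and let $T$ be a star with $N$ branches of unit length and one read at each leaf. Every labeling of the reads gives $|X(u)|=1/n$ away from the center. Hence $\|X\|_p=\lambda(T)^{1/p}/n$, and the permutation p-value is one. On the other hand,
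$$\frac{n\,\|\xi\|_p}{\lambda(T)^{1/p}}=\Big(\frac1N\sum_i|\eta_i-\bar\eta|^p\Big)^{1/p}\longrightarrow(\mathbb E|g|^p)^{1/p}$$
in probability, and the limit is less than one if $p<2$. For large $N$, the Gaussian version of the UniFrac test therefore rejects whatever the labels are.

Multiplying the p-value by a constant does not help. Multiplying $\xi$ by $\sqrt{\pi/2}$ removes the discrepancy here, but it distorts the approximation on trees where it was already accurate. The remaining possibility is an additive correction, and the example shows that for $p<2$ this must be at least of order $\lambda(T)^{1/p}/n$. Our question is whether a correction of that order, which amounts to miscounting each subtree by a bounded number of reads, is always enough.

### 1.3. Comparing random processes in the convex order

For integrable random vectors $Y$ and $W$ in a finite-dimensional space, write $Y\preceq W$ if $\mathbb E F(Y)\le\mathbb E F(W)$ for every convex function $F$. It is enough to consider Lipschitz $F$. The relation is preserved by linear maps, and any conditional expectation of $W$ is below $W$. For real variables with equal means, it is equivalent to $\mathbb E(Y-t)_+\le\mathbb E(W-t)_+$ for all $t$. By a theorem of Strassen (1965), $Y\preceq W$ exactly when there is a coupling with $Y=\mathbb E[W\mid Y]$.

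Our processes take values in the span of $G_1,\dots,G_N$, so these notions apply to them.

### 1.4. Overview of results

Put
$$\kappa=\frac{m+n}{2\sqrt{mn}},\qquad \epsilon=10\Big(\frac1m+\frac1n\Big),$$
and note that $\kappa=1$ for samples of equal size.

The first result, proved in Sections 2 and 3, is that *for every tree, all point placements and all $m,n\ge1$, there is a process $X'$, determined by $I$, such that*
$$\sup_{u\in T}|X(u)-X'(u)|\le\epsilon\qquad\text{and}\qquad X'\preceq\kappa\xi. \tag{1}$$
Equivalently, $I$ and $\xi$ can be coupled so that $|X(u)-\kappa\,\mathbb E[\xi(u)\mid I]|\le\epsilon$ for all $u$ and every value of $I$. Without the conditional expectation, a further factor of order $\log N$ is unavoidable.

In Section 4 we deduce the answer to our question. *In the same generality, for all $1\le p\le\infty$ and all $t$,*
$$\mathbb P\{\|X\|_p\ge t\}\ \le\ e\;\mathbb P\big\{\kappa\|\xi\|_p+\epsilon\,\lambda(T)^{1/p}\ge t\big\}, \tag{2}$$
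*where $e=2.718\ldots$.* The right side comes from the same simulation as the uncorrected p-value. An analogous bound holds for any convex statistic that is Lipschitz in the supremum norm.

Section 5 shows that some rescaling of $\xi$ is needed for unequal samples. *If $m/N=\theta$ is held fixed, then a bound of the form (2), with constants that may depend on $\theta$ and on the factor, holds with $\kappa$ replaced by any factor greater than*
$$\kappa_*(\theta)=\left[\frac{1-2\theta}{2\theta(1-\theta)\log\frac{1-\theta}{\theta}}\right]^{1/2},\qquad \kappa_*(\tfrac12)=1, \tag{3}$$
*and fails for every smaller factor.* When one sample is twice the size of the other, $\kappa\approx1.06$ and $\kappa_*\approx1.04$.

Section 6 compares these results with earlier work and notes what remains open.

## 2. A single split of the reads

In this section we treat one hypergeometric variable. We show that it falls below its Gaussian counterpart in the convex order after a displacement that tends to zero as the population grows. It is essential that the displacement becomes much smaller than the lattice spacing, because the displacements will be summed over all scales.

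### 2.1. Strongly log-concave distributions on the integers

Let $W$ be supported on a finite interval of integers, with probabilities $f(x)$, and let $0<h<\sqrt{12}$. We claim that *if $f(x)^2\ge e^{h^2}f(x-1)f(x+1)$ for all $x$, then*
$$h\Big(1-\frac{h^2}{12}\Big)(W-\mathbb EW)\preceq g. \tag{4}$$
This is a lattice analogue of an inequality of Hargé (2004).

We use the crossing criterion of Karlin and Novikoff (1963); see also Whitt (1985). If two laws with densities $f$ and $q$ have the same mean and $\{f>q\}$ is a bounded interval, then the first is below the second. To see this, subtract from a convex $F$ the affine function that agrees with it at the ends of the interval, or a supporting line if the interval is a point. The product of the result with $q-f$ is nonnegative.

Let $Y$ be the integer nearest to $c+g/h$. By continuity we may choose $c$ so that $\mathbb EY=\mathbb EW$. The probability $q(x)=\mathbb P\{Y=x\}$ is the integral of $\varphi$ over the interval of length $h$ centered at $h(x-c)$. Since $\varphi(t)^2=e^{h^2}\varphi(t-h)\varphi(t+h)$, the Cauchy-Schwarz inequality gives
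$$q(x)^2\le e^{h^2}q(x-1)q(x+1).$$
Thus $f/q$ is log-concave, $\{f>q\}$ is an interval of integers, and $W\preceq Y$.

Next, let $\mu(t)=\mathbb E[g\mid |g-t|\le h/2]$. Differentiation gives $\mu'(t)=1-v(t)$, where $v(t)$ is the corresponding conditional variance. By the crossing criterion, $v(t)$ is at most the variance of the density proportional to $e^{\beta x}$ on the same interval, with $\beta$ chosen to match the means. That variance is
$$\frac1{\beta^2}-\frac{h^2}{4\sinh^2(\beta h/2)}\le\frac{h^2}{12},$$
with the value $h^2/12$ at $\beta=0$. Write $Y'=h(1-h^2/12)(Y-\mathbb EY)$. It follows that
$$R=\mathbb E[g\mid Y]-Y'=\mu(h(Y-c))-Y'$$
is a nondecreasing function of $Y$ with mean zero. Nondecreasing functions of $Y$ are nonnegatively correlated, so for a convex Lipschitz $F$ with right derivative $F'$,
$$\mathbb EF(g)\ge\mathbb EF(Y'+R)\ge\mathbb EF(Y')+\mathbb E[F'(Y')R]\ge\mathbb EF(Y').$$
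Together with $W\preceq Y$, this proves (4).

### 2.2. The hypergeometric distribution

Divide $L\ge2$ positions into two parts of sizes $a=\lfloor L/2\rfloor$ and $b=L-a$. Mark $r$ of the positions uniformly at random, and let $H$ be the number of marks in the first part. Put
$$D=H-\frac{ar}{L},\qquad \sigma^2=\frac{ab}{4L},$$
so that $(L-1/L)/16\le\sigma^2\le L/16$. Since $D=(bH-a(r-H))/L$, we have $|D|\le ab/L\le L/4$.

We show that *for every $r$ there is a function $D'$ of $D$ with $D'\preceq\sigma g$ and $|D-D'|\le\delta_L$, where*
$$\delta_L\le\frac14+\frac{L}{3(L+2)}\quad(L\ge2),\qquad\qquad \delta_L\le\frac4{\sqrt{L-1}}\quad(L\ge65). \tag{5}$$
There is one construction for each bound, and we use the better one when both apply.

Let $f(x)=\mathbb P\{H=x\}$ and $M=L+2$. The probability $f(x)$ is inversely proportional to $x!\,(b-r+x)!\,(r-x)!\,(a-x)!$. Hence, at an interior point $x$ of the support,
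$$\gamma_x:=\log\frac{f(x)^2}{f(x-1)f(x+1)}=\int_{x-1/2}^{x+1/2}\Big[\frac1{y+\frac12}+\frac1{b-r+y+\frac12}+\frac1{r-y+\frac12}+\frac1{a-y+\frac12}\Big]dy.$$
Let $A_1$ be the sum of the first two denominators and $A_2$ the sum of the last two. Then $A_1+A_2=M$ and $A_1-A_2=4y+b-a-2r$. The integrand is at least
$$\frac4{A_1}+\frac4{A_2}=\frac{16M}{M^2-(A_1-A_2)^2},$$
and therefore
$$\gamma_x\ge\frac{16}{M}\int_{x-1/2}^{x+1/2}\Big[1+\Big(\frac{4y+b-a-2r}{M}\Big)^2\Big]dy. \tag{6}$$

In particular, (4) applies to $H$ with $h^2=16/M$. Thus $\varrho D\preceq\sigma g$, where $\varrho=\sigma h(1-h^2/12)\le1$. We have
$$\sigma^2h^2\ge\frac{L^2-1}{L(L+2)}\ge\Big(1-\frac1L\Big)^2,$$
so $1-\varrho\le 1/L+4/(3M)$. The choice $D'=\varrho D$ gives the first bound in (5).

For the second bound, suppose that $L\ge65$ and take instead
$$h^2=\frac{16}{L-3}=\frac{16}{M}(1+s),\qquad s=\frac5{L-3}.$$
With $z=1/(L-3)\le1/62$,
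$$\sigma^2h^2\Big(1-\frac{h^2}{12}\Big)^2\ge(1+2.9z)\Big(1-\frac83z\Big)\ge1. \tag{7}$$
The law of $H$ need not satisfy the hypothesis of (4) for this $h$. However, (6) shows that the total shortfall is small:
$$\omega:=\sum_x(h^2-\gamma_x)_+\le\frac{16}{M}\cdot\frac M4\int_{\mathbb R}(s-w^2)_+\,dw=\frac{16}{3}s^{3/2}.$$

Choose a function $V$ on the support of $H$ whose second differences are $(h^2-\gamma_x)_+$ and whose first differences lie in $[0,\omega]$. For $0\le\beta\le\omega$, let $W_\beta$ have probabilities proportional to $f(x)e^{\beta x-V(x)}$. Each $W_\beta$ satisfies the hypothesis of (4), so by (7),
$$W_\beta-\mathbb EW_\beta\preceq\sigma g.$$
In particular, $\frac{d}{d\beta}\mathbb EW_\beta=\operatorname{Var}W_\beta\le\sigma^2$. Consequently
$$\mathbb EW_\omega-\mathbb EW_0\le\omega\sigma^2\le\frac{5^{3/2}L}{3(L-3)^{3/2}}\le\frac4{\sqrt{L-1}}=:\delta.$$
The last inequality holds at $L=65$, and it persists because $L\sqrt{L-1}\,(L-3)^{-3/2}$ is decreasing.

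The likelihood ratio of $W_0$ to $H$ is nonincreasing, and that of $W_\omega$ to $H$ is nondecreasing. Thus $H$ lies stochastically between $W_0$ and $W_\omega$, and the means of both are within $\delta$ of $\mathbb EH$. It follows that for all $t$,
$$\mathbb E(D-\delta-t)_+\le\mathbb E(\sigma g-t)_+,\qquad \mathbb E(t-D-\delta)_+\le\mathbb E(t-\sigma g)_+. \tag{8}$$

Now set
$$D'=c+(D-c-\delta)_+-(c-\delta-D)_+.$$
Then $|D-D'|\le\delta$. As $c$ runs over the real line, $\mathbb ED'$ passes continuously from $-\delta$ to $\delta$, so we may choose $c$ with $\mathbb ED'=0$. For $t\ge c$ we have $(D'-t)_+=(D-\delta-t)_+$, and for $t\le c$ we have $(t-D')_+=(t-D-\delta)_+$. Since $D'$ and $\sigma g$ have the same mean, (8) gives $\mathbb E(D'-t)_+\le\mathbb E(\sigma g-t)_+$ for every $t$. This completes the proof of (5).

## 3. The comparison on a tree

We first compare two bridges, using the dyadic decomposition of Komlós, Major and Tusnády (1975), and then transfer the comparison to the tree. For $0\le k\le N$, put
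$$S_k=\#(I\cap\{1,\dots,k\})-\frac{km}{N},\qquad B_k=\sum_{i\le k}(\eta_i-\bar\eta).$$
We show that *there is a sequence $S'$, determined by $I$, such that*
$$\max_k|S_k-S'_k|\le5\qquad\text{and}\qquad S'\preceq\tfrac12B. \tag{9}$$

Split $\{1,\dots,N\}$ into an initial interval of size $\lfloor N/2\rfloor$ and the remaining interval. Split each of these in the same way, and continue until only singletons are left. List the intervals that were split as $J_1,\dots,J_{N-1}$, with every interval preceding its parts.

Suppose that $J_j=\{l+1,\dots,l+L\}$ has parts of sizes $a$ and $b$. Let $\Lambda_j$ be the tent function that vanishes outside $(l,l+L)$, equals one at $l+a$, and is linear on either side of that point. Let $D_j$ be the difference between $S_{l+a}$ and the value obtained by interpolating linearly between $S_l$ and $S_{l+L}$. Successive interpolation gives
$$S_k=\sum_jD_j\Lambda_j(k).$$
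The corresponding coefficient of $B$ is the inner product of $\eta$ with $1_{\{l+1,\dots,l+a\}}-(a/L)1_{J_j}$. These vectors are orthogonal for different $j$, and the one displayed has squared length $ab/L$. Hence
$$\tfrac12B_k=\sum_j\sigma_jg_j\Lambda_j(k),$$
where $\sigma_j^2=ab/(4L)$ and the $g_j$ are independent standard Gaussian variables. We take them to be independent of $I$.

Conditioning on $D_1,\dots,D_{j-1}$ is the same as conditioning on the number of elements of $I$ in each interval of the partition made by the first $j-1$ splits. One of those intervals is $J_j$. The conditional law of $D_j$ is therefore that of the variable $D$ in Subsection 2.2, with $r=\#(I\cap J_j)$. Let $D'_j$ be the modification constructed there. It is a function of $D_1,\dots,D_j$, and its conditional law given $D_1,\dots,D_{j-1}$ is below that of $\sigma_jg_j$.

For a convex $F$, conditioning on $D_1,\dots,D_{j-1}$ and $g_{j+1},\dots,g_{N-1}$ now gives
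$$\mathbb EF(D'_1,\dots,D'_j,\sigma_{j+1}g_{j+1},\dots)\le\mathbb EF(D'_1,\dots,D'_{j-1},\sigma_jg_j,\sigma_{j+1}g_{j+1},\dots).$$
Applying this for $j=N-1,\dots,1$ shows that $(D'_j)_j\preceq(\sigma_jg_j)_j$. Thus $S'_k=\sum_jD'_j\Lambda_j(k)$ satisfies $S'\preceq\frac12B$.

To bound the error, note that $\Lambda_j(k)\ne0$ only if $k\in J_j$. The split intervals that contain $k$ are nested. Their sizes $L_1<L_2<\cdots$ satisfy $L_1\in\{2,3\}$ and $|L_{i+1}-2L_i|\le1$, so that
$$2^{i-1}+1\le L_i\le2^{i+1}-1.$$
We use the first bound in (5) for $i\le6$ and the second for $i\ge7$:
$$|S_k-S'_k|\le\frac64+\frac13\Big(\frac35+\frac79+\frac{15}{17}+\frac{31}{33}+\frac{63}{65}+\frac{127}{129}\Big)+\sum_{i\ge7}\frac{4}{2^{(i-1)/2}}<3.22+1.71<5.$$
This proves (9).

Returning to the tree, number the reads in the order in which a depth-first traversal from the root first reaches them, breaking ties arbitrarily. The reads in $\tau(u)$ then form an interval $\{k(u)+1,\dots,l(u)\}$, possibly empty, and
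$$X(u)=\Big(\frac1m+\frac1n\Big)\big(S_{l(u)}-S_{k(u)}\big),\qquad \xi(u)=\frac{B_{l(u)}-B_{k(u)}}{\sqrt{mn}}. \tag{10}$$
Define $X'$ by putting $S'$ in place of $S$. Since $\frac12(\frac1m+\frac1n)=\kappa/\sqrt{mn}$, assertion (1) follows from (9).

**Remark 3.1.** No coupling keeps $S$ itself within a bounded distance of $\frac12B$, for a reason familiar from Erdős and Rényi (1970). Take $m=n$ and $j=\lfloor\frac12\log N\rfloor$. An increment of $S$ over $j$ steps is at most $\frac14\log N$. The largest increment of $\frac12B$ over $\lfloor N/j\rfloor$ disjoint stretches of $j$ steps is $(\frac12+o(1))\log N$ in probability. Every coupling therefore has $\max_k|S_k-\frac12B_k|\ge(\frac18-o(1))\log N$ with probability tending to one.

## 4. From the convex order to p-values

### 4.1. The probability of leaving a convex set

The convex order controls expectations, whereas a p-value is the probability of falling outside a convex set. We show that *if $Y$ takes finitely many values, $W$ is a centered Gaussian vector and $Y\preceq W$, then for every convex Borel set $C$,*
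$$\mathbb P\{Y\notin C\}\le e\;\mathbb P\{W\notin C\}. \tag{11}$$
For half-lines this is known, and the constant is sharp; see Pinelis (1998).

The proof combines two ideas from elsewhere. One is that an entropy-maximizing coupling of $Y$ and $W$ has log-concave conditional laws, a device we take from the work of Hua, Song and Tudose (2026) on Talagrand's convexity problem. The other is the inequality of Grünbaum (1960), in the form given by Lovász and Vempala (2007): a log-concave probability density gives mass at least $1/e$ to each side of any hyperplane through its mean.

Testing $Y\preceq W$ against the distance to the support of $W$ shows that $Y$ lies in that subspace. After a linear change of coordinates we may therefore assume that $W$ is standard. Let $y_i$ be the values of $Y$ and $\pi_i>0$ their probabilities. Fix $s>1$, and consider
$$\Psi(a,b)=\mathbb E\log\sum_i\pi_i\exp\big(\langle a_i,sW-y_i\rangle+b_i\big)$$
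on the space of families of vectors $a_i$ and numbers $b_i$ with $\sum_i\pi_ia_i=0$ and $\sum_i\pi_ib_i=0$.

We check that $\Psi$ attains its minimum. Put $F(x)=\max_i[\langle a_i,x-y_i\rangle+b_i]$. Then
$$\mathbb EF(W)\ge\mathbb EF(Y)\ge\sum_i\pi_ib_i=0.$$
If some $a_i$ is nonzero, then the $a_i$ are not all equal, and $F$ is not affine. Since $sW$ is distributed as $W$ plus an independent nondegenerate centered Gaussian vector, Jensen's inequality is strict and $\mathbb EF(sW)>\mathbb EF(W)\ge0$. If $a=0$ and $b\ne0$, then $F=\max_ib_i>0$. Thus $\mathbb EF(sW)$ is a continuous, positively homogeneous function of $(a,b)$ that is positive away from the origin. As $\Psi\ge\mathbb EF(sW)+\log\min_i\pi_i$, the function $\Psi$ tends to infinity with $(a,b)$.

At a minimizer, set
$$q_i(x)=\frac{\pi_i\exp(\langle a_i,x-y_i\rangle+b_i)}{\sum_j\pi_j\exp(\langle a_j,x-y_j\rangle+b_j)}.$$
The Lagrange conditions are $\mathbb Eq_i(sW)=\beta\pi_i$ and $\mathbb E[q_i(sW)(sW-y_i)]=\pi_iv$, for some number $\beta$ and vector $v$. Summing over $i$ gives $\beta=1$, and then $v=-\mathbb EY=0$.

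Let $\nu_i$ be the law of $sW$ weighted by $q_i/\pi_i$. We have shown that $\nu_i$ is a probability distribution with mean $y_i$. It is log-concave, because $\log q_i$ is an affine function minus a convex one. Moreover, $\sum_i\pi_i\nu_i$ is the law of $sW$.

If $y_i\notin C$, then some open half-space with $y_i$ on its boundary is disjoint from $C$. Grünbaum's inequality gives $\nu_i(C^c)\ge1/e$. Summing over these $i$ gives $\mathbb P\{sW\notin C\}\ge\mathbb P\{Y\notin C\}/e$. Finally, the law of $sW$ tends to that of $W$ in total variation as $s\downarrow1$, which proves (11).

### 4.2. The corrected test

Let $F$ be a convex statistic with $|F(x)-F(y)|\le K\sup_u|x(u)-y(u)|$. By (1), $F(X)\ge t$ implies $F(X')\ge t-K\epsilon$. Applying (11) to $X'$, $\kappa\xi$ and the convex set $\{F<t-K\epsilon\}$ yields
$$\mathbb P\{F(X)\ge t\}\le e\;\mathbb P\{F(\kappa\xi)+K\epsilon\ge t\}. \tag{12}$$
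The choice $F=\|\cdot\|_p$ and $K=\lambda(T)^{1/p}$ is (2). Inequality (12) also covers the maximum of several standardized distances $Z_p$, so one may search over $p$ and still report a valid p-value.

The guarantee survives Monte Carlo evaluation. Simulate independent copies $U_1,\dots,U_R$ of $U=\kappa\|\xi\|_p+\epsilon\lambda(T)^{1/p}$, and reject when the observed distance $t$ satisfies
$$e\cdot\frac{1+\#\{j:U_j\ge t\}}{R+1}\le\alpha.$$
The probability $\psi(t)$ of this event is nondecreasing in $t$, so (2) gives $\mathbb E\psi(\|X\|_p)\le e\,\mathbb E\psi(U)$. By exchangeability of $U,U_1,\dots,U_R$, we have $\mathbb E\psi(U)\le\alpha/e$. The test therefore has level at most $\alpha$.

## 5. Unequal sample sizes

In this section we show that (3) is the threshold for the rescaling factor. Fix $p$ and a rational $\theta\in(0,1)$, and put $v=\theta(1-\theta)$. Call $c>0$ *admissible* if there is a constant $A$ such that
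$$\mathbb P\{\|X\|_p\ge t\}\le A\;\mathbb P\Big\{c\|\xi\|_p+A\Big(\frac1m+\frac1n\Big)\lambda(T)^{1/p}\ge t\Big\}$$
for all trees, point placements and thresholds, whenever $m/N=\theta$. Write $Y_k$ for a centered binomial variable with parameters $k$ and $\theta$.

Suppose first that $c$ is admissible. Let $T$ be a single branch of unit length, with $k$ reads at its tip and the others at the root. Letting $N\to\infty$ in (10) gives
$$\mathbb P\{|Y_k|\ge x\}\le A\;\mathbb P\{c\sqrt{kv}\,|g|+A\ge x\}.$$
If $\theta=\frac12$, take $x=y\sqrt{kv}$, and let first $k$ and then $y$ tend to infinity. This gives $c\ge1$. Otherwise take $x=k|1-2\theta|$. By Stirling's formula, the probability that the binomial proportion reaches $1-\theta$ is
$$\exp\Big(-k(1-2\theta)\log\frac{1-\theta}{\theta}+o(k)\Big)=\exp\Big(-\frac{k(1-2\theta)^2}{2\kappa_*^2v}+o(k)\Big).$$
The Gaussian side has the same form with $c$ in place of $\kappa_*$. Hence $c\ge\kappa_*$.

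Conversely, let $c>c_1>\kappa_*$. The inequality of Kearns and Saul (1998), proved in full by Berend and Kontorovich (2013), states that $\mathbb Ee^{tY_1}\le\exp(\kappa_*^2vt^2/2)$ for all real $t$. In particular $\kappa_*\ge1$, and both tails of $Y_L/\sqrt{Lv}$ are bounded by $\exp(-x^2/(2\kappa_*^2))$. Thus
$$\mathbb E\big(\pm Y_L/\sqrt{Lv}-t\big)_+\le\mathbb E(c_1g-t)_+$$
for all $t$ beyond some $t_0$ that does not depend on $L$. On $[0,t_0]$ the left side converges uniformly to $\mathbb E(g-t)_+$, which is strictly smaller than the right side. We may therefore fix $L$ with $Y_L\preceq c_1\sqrt{Lv}\,g$.

Let $I^*$ contain each index independently with probability $\theta$, and put $x_i=1\{i\in I^*\}-\theta$. Divide the indices into consecutive blocks of size $L$ and a shorter remainder. Let $y_i$ be the average of $x$ over the block containing $i$, with $y_i=0$ on the remainder. The blocks are independent, and block averaging is a conditional expectation for $\eta$, so $y\preceq c_1\sqrt v\,\eta$. The partial sums of $x-y$ are at most $L$ in absolute value.

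Following Hájek (1960), obtain $I$ from $I^*$ by adding or deleting uniformly chosen indices until there are $m$. By symmetry, $I$ is uniformly distributed and
$$\mathbb E[x_i\mid I]=\varrho\,(1\{i\in I\}-\theta)$$
for a constant $\varrho$. Summing over $i\in I$ gives
$$(1-\varrho)Nv=\mathbb E(m-\#I^*)_+\le\tfrac12\sqrt{Nv}.$$
Hence $\varrho\ge c_1/c$ for all large $N$. For such $N$, put $y'=\mathbb E[y\mid I]/\varrho$ and $S'_k=\sum_{i\le k}(y'_i-\bar y')$. Then
$$\max_k|S_k-S'_k|\le2Lc/c_1\qquad\text{and}\qquad S'\preceq c\sqrt v\,B.$$
For the finitely many remaining $N$, the choice $S'=0$ also has bounded error. Since $(\frac1m+\frac1n)\sqrt v=1/\sqrt{mn}$, formulas (10) and (11) show that $c$ is admissible. The factor in front of the probability can again be taken to be $e$.

## 6. Discussion

### 6.1. Other approaches

**6.1.1. Limit theorems and strong approximation.** Sommerfeld and Munk (2018) obtained limit laws for empirical Wasserstein distances on a fixed finite space, including trees. Bounds that are uniform over trees can be obtained from (10) and the strong approximation of Komlós, Major and Tusnády (1975), in the version for permuted signs proved by Chatterjee (2012). For $m=n$ and level $\alpha$, this route leads to a correction of order $(\log N+\log(1/\alpha))\lambda(T)^{1/p}/n$. Inequality (2) removes both logarithms, and Remark 3.1 shows that a uniform coupling of the processes themselves cannot do so. For a single symmetric binomial variable, a one-sided comparison with bounded error is part of Tusnády's lemma (Bretagnolle and Massart, 1989). Applying a bound of that size at each of the $\log_2N$ scales would bring the logarithm back.

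**6.1.2. Comparison of tails.** Pinelis (1994) bounded the tail of the Euclidean norm of a Rademacher sum by a constant times the Gaussian tail when the Gram matrix is a projection. Chasapis, Liu and Tkocz (2022) treated Gram matrices of rank two. They also noted that there is no such inequality for the $\ell^1$ norm, and the star of Subsection 1.2 is their example in phylogenetic form. Inequality (2) shows that on a tree this failure is confined to a bounded number of reads per subtree. Analytic bounds on permutation p-values also follow from Kahane-Khintchine inequalities (Kashlak, Myroshnychenko and Spektor, 2023), but those bounds do not track the Gaussian p-value to within a constant factor.

### 6.2. Remaining questions

We have not tried to optimize the number $10$ in $\epsilon$. For UniFrac, the star shows only that it cannot be lowered below $\frac12(1-\sqrt{2/\pi})\approx0.1$. The factor $e$ is sharp in (11), but we do not know whether it is needed in (2). Nor have we decided whether $\kappa_*(\theta)$ itself is admissible when $\theta\ne\frac12$.

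Our argument uses point placements in (10). With spread placements, a valid test results from drawing one location for each read, without reference to the labels, and applying (2). Whether (2) holds for the spread statistic itself is left open.

## 7. Conclusion

The Gaussian approximation to the UniFrac permutation test can fail completely when many branches carry few reads. For samples of equal size, an additive correction of the smallest possible order and a factor of $e$ make it conservative on every tree and at every level. For unequal samples, the Gaussian process must also be rescaled by an explicit factor. On a fixed tree with comparable sample sizes, the correction has order $1/N$ while the statistic fluctuates on the scale $1/\sqrt N$, so the additive term becomes negligible in the setting for which the approximation was designed.
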